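# Joint cumulants under dependence uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the range of the joint cumulant $\kappa(X_1,\dots,X_d)$ when the dependence among the $X_i$ is unknown. For variables with values in $[-1,1]$ we prove that $|\kappa|\le A_{d-1}$, where $A_m$ is the $m$-th Euler zigzag number. This bound is sharp for every even $d$ and for $d=3$. We also find the sharp bound for all sufficiently large odd $d$. The problem of Bruno, Rota and Torney on the largest cumulant of $d$ events is thereby solved for all but finitely many odd $d$. We derive bounds for arbitrary marginals with finite $d$-th moments. For a common nondegenerate marginal with all exponential moments, we determine the growth rate of the sharp bounds as $d\to\infty$.

## 1 Introduction

Covariance and unstandardized coskewness are the cases $d=2$ and $d=3$ of the joint cumulant
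$$\kappa(X_1,\dots,X_d)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\Big(\prod_{i\in B}X_i\Big),\tag{1.1}$$
where $\pi$ runs over the partitions of $[d]=\{1,\dots,d\}$. The cumulant vanishes whenever the vector splits into two independent parts. From $d=4$ on, the central mixed moment lacks this property. The cumulant is therefore the natural measure of dependence of order $d$, and to interpret its size one needs to know its range.

Bernard, Chen, Rüschendorf and Vanduffel (2023) found the range of $\mathbb E(X_1\cdots X_d)$ for symmetric centered marginals and used it to normalize rank coskewness. Their argument is pointwise. It does not extend to cumulants of order $d\ge4$, which are nonlinear in the joint law even when the marginals are fixed.

The question is already difficult for indicator variables. Bruno, Rota and Torney (1999) asked how large the cumulant of $d$ events can be and formulated a conjecture. Sturmfels and Zwiernik (2013, Section 7) took the problem up again. As far as we know it has remained open. The case $d=2$ is the inequality of Grüss (1935). The closest general result we know is that of Zhang (2025), who estimates (1.1) term by term. His constants are of order $(d-1)!/\rho^d$, with $\rho=\ln2$ in general and $\rho\approx1.146$ for centered variables.

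In the first part of this paper we solve the problem for all even $d$ and all sufficiently large odd $d$, for general bounded variables. The main idea is an identity that writes the cumulant as a covariance with a multiple of a convex combination of vectors from the unit ball of $L^2$. We then treat unbounded marginals. In the second part we consider symmetric marginals and normalize a rank-based measure of dependence of order $d$.

Section 2 states the problems. Section 3 contains the bounds, and Section 4 the applications.

## 2 Problem setting

Throughout, $d\ge2$ and all random variables have finite $d$-th moments. The mean and standard deviation of $X_i$ are $\mu_i$ and $\sigma_i$. The variable $U$ is standard uniform, and $\|\cdot\|$ is the norm of $L^2$. We write $X_B=\prod_{i\in B}X_i$, and similarly $x_B$ for $x\in\mathbb R^d$. We consider
$$\underline\kappa=\inf_{X_i\sim F_i}\kappa(X_1,\dots,X_d),\qquad \overline\kappa=\sup_{X_i\sim F_i}\kappa(X_1,\dots,X_d),\tag{2.1}$$
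and the version in which only the ranges are known,
$$K_d=\sup_{|X_i|\le1}|\kappa(X_1,\dots,X_d)|.\tag{2.2}$$

The cumulant is symmetric, multilinear and invariant under shifts. By (1.1), conditionally independent variables have the same joint cumulant as their conditional means.

A *sign* is a variable with values in $\{-1,1\}$. It is *fair* if its mean is zero. In (2.2) we may replace the $X_i$ by conditionally independent signs with conditional means $X_i$. Hence $K_d$ is attained by a vector of signs.

The zigzag numbers $A_0,A_1,\ldots=1,1,1,2,5,16,61,272,\dots$ are defined by
$$a(x)=\sum_{m\ge0}A_m\frac{x^m}{m!}=\tan x+\sec x=\frac{1+\tan(x/2)}{1-\tan(x/2)}.\tag{2.3}$$
It is classical (see Stanley, 2010) that
$$A_m=2\,m!\Big(\frac2\pi\Big)^{m+1}\gamma_m,\qquad\gamma_m=\sum_{j\ge0}\Big(\frac{(-1)^j}{2j+1}\Big)^{m+1}.\tag{2.4}$$
Here $\gamma_m\to1$, $\gamma_m\le\pi^2/8$ for all $m$, and $\gamma_m\ge\pi^3/32$ for $m\ge1$. Consequently,
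$$\binom mk\frac{A_{m-k}}{A_m}\le\frac4\pi\,\frac{(\pi/2)^k}{k!},\qquad\lim_{m\to\infty}\binom mk\frac{A_{m-k}}{A_m}=\frac{(\pi/2)^k}{k!}.\tag{2.5}$$

Finally, a sign $Y$ with mean $\tanh t$ has $d$-th cumulant $\tanh^{(d-1)}(t)$. For a fair sign this is $(-1)^{d/2-1}A_{d-1}$ if $d$ is even and $0$ if $d$ is odd.

## 3 Lower and upper bounds

### 3.1 Analytic results

We begin with two lemmas. Let $|X_i|\le1$ for all $i$. For $z\in\mathbb R^d$ put $T=\sum_iz_iX_i$ and $Z=\mathbb E(e^T)$. For a function $f$ of $z$ and $B\subseteq[d]$, let $f_B=\big(\prod_{i\in B}\partial_{z_i}\big)f\big|_{z=0}$. Thus $\kappa(X_1,\dots,X_d)=(\log Z)_{[d]}$.

We use the reflection
$$R\xi=\xi-2\,\mathbb E(\xi),$$
which is an isometry of $L^2$ and is its own inverse. Define
$$g=\frac{e^T-1}{Z},\qquad h_B=\frac{g_B}{A_{|B|}}\quad(B\ne\emptyset),\qquad h_\emptyset=-1.$$

**Lemma 3.1 (Averaging identity).** *There are numbers $p_{m,k}>0$, indexed by odd $k\le m$, with $\sum_kp_{m,k}=1$, such that for $|B|=m\ge1$*
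$$h_B=\sum_{k\text{ odd}}p_{m,k}\binom mk^{-1}\sum_{C\subseteq B,\ |C|=k}(-1)^{(k-1)/2}X_C\,Rh_{B\setminus C}.\tag{3.1}$$
*The numbers $p_{m,1}$ $(m\ge1)$ and $p_{m,3}$ $(m\ge3)$ are bounded below by an absolute constant $p>0$. Moreover, $\|h_B\|\le1$ for all $B$, and for every $i$*
$$\kappa(X_1,\dots,X_d)=A_{d-1}\,\mathbb E\big((X_i-\mu_i)\,h_{[d]\setminus\{i\}}\big).\tag{3.2}$$

*Proof.* Since $\mathbb E(g)=1-1/Z$, we have $2+Rg=(e^T+1)/Z$. Therefore
$$g=\tanh(T/2)\,(2+Rg).\tag{3.3}$$
If $|C|=k$, then $(\tanh(T/2))_C$ equals $(-1)^{(k-1)/2}2^{-k}A_kX_C$ for odd $k$ and vanishes for even $k$. The second factor of (3.3) equals $2=2Rh_\emptyset$ at $z=0$. Leibniz's rule thus gives (3.1) with
$$p_{m,k}=2^{-k}A_k\binom mk\frac{A_{m-k}}{A_m}\,\big(1+\mathbf 1_{k=m}\big).$$

By (2.3), $a(x)-1=\tan(x/2)\,(a(x)+1)$. Differentiating $m$ times at $0$ shows that $\sum_kp_{m,k}=1$. By (2.5), the positive sequences $p_{m,1}$ and $p_{m,3}$ have positive limits, which gives $p$.

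Multiplication by $X_C$ is a contraction of $L^2$, and $R$ is an isometry. Hence $\|h_B\|\le1$ follows from (3.1) by induction on $|B|$.

Finally, $\partial_{z_i}\log Z-\mu_i=\mathbb E((X_i-\mu_i)g)$. Differentiating in the other variables gives (3.2). ∎

The second lemma describes the sign vectors for which (3.2) is nearly as large as possible. Fix $i_0\in[d]$ and let $i_1,\dots,i_{d-1}$ be a uniformly chosen ordering of the other indices. Write $\operatorname{av}$ for the average over this ordering, and put
$$Y_k=X_{i_k},\qquad H_k=h_{[d]\setminus\{i_0,\dots,i_k\}},\qquad0\le k\le d-1.$$
Given $\delta\in[0,1]$, we write $\xi\approx\eta$ if $\operatorname{av}\|\xi-\eta\|^2\le c\,\delta$. The constant $c$ may depend on the largest position $k$ that occurs, but not on $d$, $\delta$, $i_0$ or the joint law. Numbers are treated as constant random variables.

**Lemma 3.2 (Rigidity).** *Let $d\ge4$ and let $X_1,\dots,X_d$ be signs with $\kappa(X_1,\dots,X_d)\ge(1-\delta)A_{d-1}$.*

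1. *We have $\mu_j^2\le2\delta$ for all $j$, $H_0\approx Y_0$, and $H_{k+1}\approx R(Y_{k+1}H_k)$ for $0\le k\le d-2$.*
2. *There are $s_j\in\{-1,1\}$ such that $\|s_jX_j-X_1\|^2\le c\,\delta$ for all $j$, with $c$ absolute.*

*Proof.* (1) By (3.2), the vectors $Y_0-\mathbb E(Y_0)$ and $H_0$ of the unit ball have inner product at least $1-\delta$. So their squared distance is at most $2\delta$, and both have squared norm at least $1-2\delta$. As $i_0$ is arbitrary, the first two claims follow.

If $h$ is a weighted mean of vectors $\xi$ of the unit ball, then the weighted means of $\|\xi-h\|^2$ and of $1-\|\xi\|^2$ add up to $1-\|h\|^2$. We apply this to (3.1) with $h=H_k$ and keep only the terms with $|C|=1$. Multiplication by a sign is an isometry, so
$$\operatorname{av}\|H_k-Y_{k+1}RH_{k+1}\|^2+\operatorname{av}\big(1-\|H_{k+1}\|^2\big)\le p^{-1}\operatorname{av}\big(1-\|H_k\|^2\big).$$
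The third claim follows by induction on $k$.

(2) Keeping instead the terms with $|C|=3$, for $h=H_0$, gives $H_0\approx-Y_1Y_2Y_3\,RH_3$. By (1), $RH_3\approx Y_3H_2$, and so $H_2\approx-Y_0Y_1Y_2$. Also by (1), $RH_2\approx Y_2H_1\approx Y_2R(Y_0Y_1)$. Hence
$$-R(Y_0Y_1Y_2)\approx Y_2R(Y_0Y_1).$$
Put $\rho_{ab}=\mathbb E(Y_aY_b)$ and $\tau_{ab}=\mathbb E(Y_0Y_aY_b)$. We write out $R$, multiply by $Y_2$ and use the symmetry of the ordering. This yields
$$Y_0Y_a-\rho_{0a}\approx\tau_{ab}Y_b\qquad\text{for distinct }a,b\in\{1,2,3\}.\tag{3.4}$$

Since all means are $\approx0$, (3.4) has three consequences.

- The inner product with $Y_1$, for $(a,b)=(1,2)$, gives $\tau_{12}\rho_{12}\approx0$.
- Taking norms gives $|\tau_{ab}|\approx(1-\rho_{0a}^2)^{1/2}$. In particular $|\tau_{12}|\approx|\tau_{13}|$.
- The inner product with $Y_2$, for $(a,b)=(3,1)$, gives $\tau_{23}\approx\tau_{13}\rho_{12}$.

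Together they give $\tau_{23}\approx0$, and therefore $\operatorname{av}(1-\rho_{02}^2)\le c\,\delta$.

The pseudometric $D(i,j)=\min_\pm\|X_i\pm X_j\|$ satisfies $D(i,j)^2\le2\big(1-(\mathbb E(X_iX_j))^2\big)$. So for every $i$, the average of $D(i,j)^2$ over $j\in[d]$ is at most $2c\,\delta$. Averaging $D(i,1)^2\le2D(i,j)^2+2D(j,1)^2$ over $j$ proves (2). ∎

#### 3.1.1 Bounded marginal distributions

The next two theorems are our main results.

**Theorem 3.1 (Zigzag bound).** *If $|X_j|\le1$ for all $j$, then*
$$|\kappa(X_1,\dots,X_d)|\le A_{d-1}\min_i\sigma_i\le A_{d-1}.\tag{3.5}$$
*The equality $|\kappa(X_1,\dots,X_d)|=A_{d-1}$ holds in exactly two cases:*

1. *$d$ is even and $X_j=s_jY$ for a fair sign $Y$ and constants $s_j\in\{-1,1\}$;*
2. *$d=3$ and $X_1,X_2,X_3$ are fair signs with constant product.*

*Thus $K_d=A_{d-1}$ for even $d$ and for $d=3$, while $K_d<A_{d-1}$ for odd $d\ge5$.*

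*Proof.* Inequality (3.5) follows from (3.2), the bound $\|h_B\|\le1$ and the Cauchy–Schwarz inequality. Equality holds in case 1 by Section 2, and in case 2 because there $\kappa=\mathbb E(X_1X_2X_3)$.

Conversely, equality forces $\sigma_i=1$ for every $i$, so all $X_i$ are fair signs. For $d\le3$ we then have $\kappa=\mathbb E(X_1\cdots X_d)=\pm1$, so the product is constant. For $d\ge4$ we may assume $\kappa>0$, after negating $X_1$ if necessary. Lemma 3.2 with $\delta=0$ gives $X_j=\pm X_1$ for all $j$. For odd $d$ this would imply $\kappa=0$, so $d$ is even. The last statement follows because $K_d$ is attained. ∎

**Theorem 3.2 (Odd orders).** *There is a $d_0$ such that for all odd $d\ge d_0$*
$$K_d=\max_{t\in\mathbb R}\big|\tanh^{(d-1)}(t)\big|,$$
*and every vector of signs attaining $K_d$ satisfies $X_j=s_jX_1$ for constants $s_j\in\{-1,1\}$. Moreover, $K_d=(1-O(1/d))A_{d-1}$.*

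*Proof.* Let $d\to\infty$ through odd values.

*Step 1: a lower bound.* Taking all $X_j$ equal to one sign shows that $K_d\ge|\tanh^{(d-1)}(t)|$ for every $t$. The partial fraction expansion of $\tanh$ gives
$$\tanh^{(d-1)}(t)=(d-1)!\sum_{l\in\mathbb Z}\big(t+\mathrm i\pi(l+\tfrac12)\big)^{-d}.$$
Take $t=\frac\pi2\tan\frac\pi{2d}$. The terms $l=0$ and $l=-1$ are then real and equal, with modulus $(2/\pi)^d\cos^d\frac{\pi}{2d}$. The other terms add up to $O((2/(3\pi))^d)$. By (2.4), $K_d=(1-\delta)A_{d-1}$ with $0\le\delta=O(1/d)$.

*Step 2: the shape of a maximizer.* Let $X=(X_1,\dots,X_d)$ be a vector of signs with $|\kappa|=K_d$. By Lemma 3.2 we can negate some coordinates so that $\|X_j-X_1\|^2\le c\,\delta$ for all $j$. Since $d$ is odd, we can then negate all coordinates if necessary so that $\kappa=K_d$.

By Lemma 3.2(1) and induction, $H_k\approx X_1,\,-1,\,-X_1,\,1$ for $k\equiv0,1,2,3\pmod4$, respectively. Hence, for each fixed $k$,
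$$-\mathbb E(H_k)\approx\sin(k\pi/2).\tag{3.6}$$

*Step 3: Wick polynomials.* We use the Wick, or Appell, polynomials of $X$ (see Avram and Taqqu, 1987), defined by $W_B(x)=(e^{z\cdot x}/Z)_B$. From $1/Z=1-\mathbb E(g)$ and $h_\emptyset=-1$ we obtain
$$W_B(x)=-\sum_{C\subseteq B}x_C\,A_{|B\setminus C|}\,\mathbb E(h_{B\setminus C}).\tag{3.7}$$
With $m=d-1$, this gives
$$\frac{W_{[d]\setminus\{i_0\}}(x)}{A_m}=-\sum_{k=0}^m\binom mk\frac{A_{m-k}}{A_m}\operatorname{av}\big(x_{i_1}\cdots x_{i_k}\,\mathbb E(H_k)\big).$$
Let $x\in[-1,1]^d$ and $\bar x=\frac1d\sum_jx_j$. For fixed $k$ we have $\operatorname{av}(x_{i_1}\cdots x_{i_k})=\bar x^k+O(1/d)$, uniformly in $x$ and $i_0$. By (2.5), (3.6) and dominated convergence,
$$W_{[d]\setminus\{i\}}(x)=A_{d-1}\big(\sin(\pi\bar x/2)+o(1)\big),\tag{3.8}$$
uniformly in $i\in[d]$ and $x\in[-1,1]^d$.

*Step 4: the first-order condition.* Let $P$ be the law of $X$ and let $x\in\{-1,1\}^d$. Mix $P$ with the point mass at $x$, giving the latter weight $t$. The derivative of the cumulant at $t=0$ is
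$$\big((e^{z\cdot x}-Z)/Z\big)_{[d]}=W_{[d]}(x).$$
By optimality, $W_{[d]}\le0$ on $\{-1,1\}^d$. Since $\mathbb E(W_{[d]}(X))=(Z/Z)_{[d]}=0$, the polynomial $W_{[d]}$ vanishes on the support of $P$.

Now let $x\ne\mathbf 1=(1,\dots,1)$ be a vertex with $\bar x\ge0$. By (3.7), $\partial_{x_i}W_{[d]}=W_{[d]\setminus\{i\}}$. For $t\in[0,1]$, the coordinates of $x+t(\mathbf 1-x)$ have their mean in $[t,1]$. Integrating (3.8) along this segment gives
$$W_{[d]}(\mathbf 1)-W_{[d]}(x)\ge A_{d-1}\sum_i(1-x_i)\Big(\int_0^1\sin\frac{\pi t}2\,dt-o(1)\Big).$$
For large $d$ the right side is positive for all such $x$. Hence $W_{[d]}(x)<0$, and $x$ is not in the support. Comparing with $-\mathbf 1$ excludes in the same way every vertex $x\ne-\mathbf 1$ with $\bar x\le0$.

Therefore $X_1=\dots=X_d$, and $K_d=\tanh^{(d-1)}(t)$ with $\tanh t=\mu_1$. ∎

An affine change of each variable gives the following.

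**Corollary 3.1.** *If $a_i\le X_i\le b_i$ for all $i$, then*
$$|\kappa(X_1,\dots,X_d)|\le2^{-d}K_d\prod_{i=1}^d(b_i-a_i),$$
*and the constant is best possible. In particular, the largest joint cumulant of the indicators of $d$ events is $2^{-d}A_{d-1}$ for even $d$ and for $d=3$. For odd $d\ge d_0$ it is the largest $d$-th cumulant of a single Bernoulli variable.*

For $d=2,4,6,8,10$, the largest cumulant of $d$ events is $\frac14,\frac18,\frac14,\frac{17}{16},\frac{31}4$. Table 1 compares (3.5) with the constants of Zhang (2025).

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Zhang, general | 2 | 6 | 26 | 150 | 1082 | 9366 | 94586 |
| Zhang, centered variables | 1 | 1 | 4 | 11 | 56 | 267 | 1730 |
| Theorem 3.1, general | **1** | **1** | **2** | 5 | **16** | 61 | **272** |

*Table 1: Bounds on $|\kappa(X_1,\dots,X_d)|$ when $|X_i|\le1$. Bold entries are sharp.*

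**Remark 3.1.** The $d$-th derivative of $y\mapsto\log\sum_\omega e^{y_\omega}$ in directions $v_1,\dots,v_d$ is the joint cumulant of the $v_i$ under weights proportional to $e^{y_\omega}$. So $K_d$ is also the best dimension-free bound on this derivative with respect to the maximum norm.

#### 3.1.2 Arbitrary marginal distributions

The next result is the counterpart for cumulants of Lemmas 3.1 and 3.2 in Bernard et al. (2023).

**Proposition 3.1.** *Let $X_i\sim F_i$ have finite $d$-th moments, let $c_i\in\mathbb R$, and let $G_i$ be the distribution function of $|X_i-c_i|$. Put $\beta_m=\sum_{k=0}^m\binom mkA_k$. Then*
$$|\kappa(X_1,\dots,X_d)|\le A_{d-1}\,\mathbb E\Big(\prod_{i=1}^dG_i^{-1}(1-U^2)\Big),\tag{3.9}$$
$$|\kappa(X_1,\dots,X_d)|\le\beta_{d-1}\,\mathbb E\Big(\prod_{i=1}^dG_i^{-1}(U)\Big).\tag{3.10}$$
*Here $\beta_{d-1}<7A_{d-1}$. Neither inequality holds in general with a constant smaller than $K_d$.*

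*Proof.* Put $V_i(t)=\operatorname{sgn}(X_i-c_i)\mathbf 1_{|X_i-c_i|>t}$, so that $X_i-c_i=\int_0^\infty V_i(t)\,dt$. By (1.1) and Fubini's theorem,
$$\kappa(X_1,\dots,X_d)=\int_{(0,\infty)^d}\kappa\big(V_1(t_1),\dots,V_d(t_d)\big)\,dt.$$
Fix $t$, write $V=(V_j(t_j))_j$, and let the index $i$ attain $\alpha=\min_j(1-G_j(t_j))$.

By (3.5), $|\kappa(V)|\le A_{d-1}\sqrt\alpha$. We also have $\kappa(V)=\mathbb E(V_i\,W_{[d]\setminus\{i\}}(V))$, where $W$ is now the Wick polynomial of $V$. Formula (3.7) holds for every vector with values in $[-1,1]^d$, and it bounds this polynomial by $\beta_{d-1}$ on the cube. Hence $|\kappa(V)|\le\beta_{d-1}\alpha$. Now
$$\sqrt\alpha=\mathbb P\big(G_j^{-1}(1-U^2)>t_j\text{ for all }j\big),\qquad\alpha=\mathbb P\big(G_j^{-1}(U)>t_j\text{ for all }j\big).$$
Integrating over $t$ gives (3.9) and (3.10).

By (2.5), $\beta_m\le\frac4\pi e^{\pi/2}A_m<7A_m$. For the last claim, take signs attaining $K_d$ and $c_i=0$. ∎

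### 3.2 Growth of the sharp bounds for a fixed marginal

Let $\underline\kappa_d$ and $\overline\kappa_d$ be the bounds (2.1) when $F_1=\dots=F_d=F$. Define
$$\varrho(F)=\inf\Big\{\sum_{j=1}^n|z_j|:\ n\ge1,\ z\in\mathbb C^n,\ X_j\sim F,\ \mathbb E\big(e^{z_1X_1+\dots+z_nX_n}\big)=0\Big\}.$$

**Theorem 3.3.** *Let $F$ be nondegenerate and assume that $\psi(t)=\int e^{t|x|}dF(x)$ is finite for all $t>0$. Then $0<\varrho(F)<\infty$ and*
$$\lim_{d\to\infty}\Big(\frac{\overline\kappa_d}{d!}\Big)^{1/d}=\lim_{d\to\infty}\Big(\frac{-\underline\kappa_d}{d!}\Big)^{1/d}=\frac1{\varrho(F)}.$$

The upper estimate uses the energy increment argument behind the weak regularity lemma of Frieze and Kannan (1999). It reduces the problem to a bounded number of variables, for which polarization costs only a subexponential factor; compare Dimant, Galicer and Rodríguez (2022).

*Proof.* We may assume that $F$ has mean zero. Let $\sigma^2$ be its variance and put $L_d=\max(\overline\kappa_d,-\underline\kappa_d)$. By Jensen's inequality, $\mathbb E\exp(\sum_j|z_jX_j|)\le\psi(\sum_j|z_j|)$. Hence $|\mathbb E(e^{z\cdot X})-1|\le\psi(\sum_j|z_j|)-1$, which shows that $\varrho=\varrho(F)>0$.

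*Step 1: grouping the variables.* Let $X_1,\dots,X_d\sim F$ and $\varepsilon>0$. For a partition of $[d]$ into groups, let $\bar X_I$ be the average of the variables in group $I$. Put $N_j=X_j-\bar X_I$ for $j\in I$. We claim that some partition into at most $q=2^{\sigma^2/\varepsilon^2}$ groups satisfies
$$\Big\|\sum_{j\in C}N_j\Big\|\le\varepsilon d\qquad\text{for all }C\subseteq[d].\tag{3.11}$$

Start with one group. If $C$ violates (3.11), split every group along $C$, and let $\Delta_j$ be the change in the group average of index $j$. Then $\sum_{j\in C}\Delta_j=\sum_{j\in C}N_j$. The quantity $\sum_I\frac{|I|}d\|\bar X_I\|^2$ therefore increases by $\frac1d\sum_j\|\Delta_j\|^2>\varepsilon^2$. It never exceeds $\sigma^2$, which proves the claim.

Splitting complex coefficients into the positive and negative parts of their real and imaginary parts, we obtain from (3.11) that $\|\sum_j\zeta_jN_j\|\le4\varepsilon d\max_j|\zeta_j|$.

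*Step 2: the upper estimate.* Fix $0<r<r'<\varrho$ and $\lambda>0$. On the ball $\sum_j|z_j|\le r'$, the function $\log\mathbb E(e^{z\cdot X})$ is holomorphic and has real part at most $\log\psi(r')$. By the Borel–Carathéodory inequality, its modulus on $\sum_j|z_j|\le r$ is at most $\Lambda=\frac{2r}{r'-r}\log\psi(r')$.

Consider
$$\Phi(t,\zeta)=\mathbb E\exp\Big(\sum_It_I\bar X_I+\sum_j\zeta_jN_j\Big),\qquad|t_I|\le\frac{r|I|}d,\quad|\zeta_j|\le\frac\lambda d.$$
By Step 1 and the Cauchy–Schwarz inequality,
$$|\Phi(t,\zeta)-\Phi(t,0)|\le4\varepsilon\lambda\,\psi(2r+4\lambda)^{1/2}.$$
Choose $\varepsilon$, independently of $d$ and of the joint law, so that this is at most $e^{-\Lambda}/2$. Then $\log\Phi$ is holomorphic and bounded by $\Lambda+1$ on the polydisc.

Expand $\kappa(X_1,\dots,X_d)$ by multilinearity, using $X_j=N_j+\bar X_I$. Consider a term with $k$ arguments of the form $N_j$ and $n_I\le|I|$ arguments equal to $\bar X_I$. By Cauchy's estimate and $n_I!\le e\sqrt d\,(n_I/e)^{n_I}$, its modulus is at most
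$$(\Lambda+1)\Big(\frac d\lambda\Big)^k\prod_In_I!\Big(\frac d{r|I|}\Big)^{n_I}\le(\Lambda+1)(e\sqrt d)^q\Big(\frac d\lambda\Big)^k\Big(\frac d{er}\Big)^{d-k}.$$
Summing the terms and using $(d/e)^d\le d!$ gives
$$L_d\le(\Lambda+1)(e\sqrt d)^q\,d!\,\Big(\frac1r+\frac e\lambda\Big)^d.$$
As $r<\varrho$ and $\lambda$ are arbitrary, $\limsup(L_d/d!)^{1/d}\le1/\varrho$.

*Step 3: two constructions.* Let $Y=\operatorname{sgn}(U-\frac12)$. Then $\mathbb E(F^{-1}(U)\mid Y)=\theta Y$ for some $\theta>0$. Taking copies of $F^{-1}(U)$ that are conditionally independent given $Y$ shows that
$$L_d\ge\theta^dA_{d-1}\qquad\text{for even }d.\tag{3.12}$$
With Step 2 and (2.4), this gives $\varrho\le\pi/(2\theta)<\infty$.

Next let $X_1,\dots,X_d\sim F$ be independent of $U$, and put $X_{d+1}=F^{-1}(U)$. Fix $s\in\{-1,1\}$. Let $X_d'=X_d$ if $Y=s$, and otherwise let $X_d'$ be a new independent draw from $F$. In (1.1), only partitions with $d$ and $d+1$ in the same block contribute. Therefore
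$$\kappa(X_1,\dots,X_{d-1},X_d',X_{d+1})=\tfrac{s\theta}2\,\kappa(X_1,\dots,X_d),$$
and so
$$\min(\overline\kappa_{d+1},-\underline\kappa_{d+1})\ge\tfrac\theta2L_d.\tag{3.13}$$

*Step 4: the lower estimate.* Let $T=\sum_jz_jX_j$ satisfy $\mathbb E(e^T)=0$, where $X_j\sim F$, and put $r=\sum_j|z_j|$. By multilinearity, the $d$-th cumulant of $T$ satisfies $|\kappa_d(T)|\le r^dL_d$.

Let $w_1,\dots,w_\ell$ be the zeros of smallest modulus of the entire function $w\mapsto\mathbb E(e^{wT})$. Denote this modulus by $b\le1$ and the multiplicities by $\nu_1,\dots,\nu_\ell$. Expanding the logarithmic derivative gives
$$\frac{\kappa_d(T)}{(d-1)!}=-\sum_{l=1}^\ell\nu_lw_l^{-d}+o(b^{-d}).$$
The Vandermonde matrix of the numbers $b/w_l$ is invertible. Hence there is an $\eta>0$ such that, among any $\ell$ consecutive large values of $d$, at least one satisfies $L_d\ge\eta\,(d-1)!\,r^{-d}$.

Applying (3.13) at most $\ell$ times shows that both sequences in the theorem have lower limit at least $1/r$. Letting $r$ decrease to $\varrho$ completes the proof. ∎

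## 4 Application to higher-order dependence

### 4.1 Risk bounds for symmetric marginals

**Proposition 4.1.** *Let the $F_i$ be symmetric with finite $d$-th moments. Let $G_i$ be the distribution function of $|X_i-\mu_i|$ and put $M=\mathbb E(\prod_iG_i^{-1}(U))$. Then $\underline\kappa=-\overline\kappa$ and*
$$M\le\overline\kappa\le\beta_{d-1}M.$$
*If $d$ is even and every $F_i$ is a symmetric two-point distribution, then $\overline\kappa=A_{d-1}M$.*

*Proof.* Reflecting $X_1$ about $\mu_1$ shows that $\underline\kappa=-\overline\kappa$. The upper bound is (3.10), and the last claim follows from Theorem 3.1 by scaling.

For the lower bound, let $(S_1,\dots,S_d)$ be independent of $U$ and uniform on the sign vectors with product $1$. Put $X_i=\mu_i+S_iG_i^{-1}(U)$. Any $d-1$ of the $S_i$ are independent and fair. Hence the central mixed moment of every nonempty proper subfamily vanishes, and $\kappa=M$. ∎

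For $d=3$, this construction is the cross product copula of Bernard et al. (2023), who proved that it is optimal. It need not be optimal in higher orders. For uniform marginals on $[-1,1]$ and $d=6$ we have $M=\frac17$, whereas (3.12) gives $\overline\kappa\ge\frac14$. For standard normal marginals, $M\le\sqrt{d!}$, whereas $\overline\kappa_d$ grows like $d!$ up to an exponential factor by Theorem 3.3.

### 4.2 Standardized rank cumulant

Standardized rank coskewness is a third-order analogue of Spearman's coefficient. Theorem 3.1 gives an analogue of the coefficient of Blomqvist (1950) in every order.

**Definition 4.1.** Let $X_i\sim F_i$ with $F_i$ continuous, and put $S_i=\operatorname{sgn}(F_i(X_i)-\frac12)$. The *standardized rank cumulant* is
$$RC(X_1,\dots,X_d)=\frac{(-1)^{\lfloor d/2\rfloor-1}}{A_{d-1}}\,\kappa(S_1,\dots,S_d).$$

**Proposition 4.2.** *For continuous marginals, $RC$ has the following properties.*

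1. *It takes values in $[-1,1]$.*
2. *For even $d$, it equals $1$ for comonotonic vectors, and $-1$ if one coordinate of such a vector is negated. Moreover, $|RC|=1$ if and only if every product $S_1S_j$ is constant.*
3. *For $d=3$, it equals $1$ and $-1$ under the two cross product copulas.*
4. *It is unchanged by strictly increasing transformations of the coordinates.*
5. *It vanishes if the vector splits into two independent subvectors.*

*Proof.* The $S_i$ are fair signs, and their product is constant under a cross product copula. Hence (1)–(3) follow from Theorem 3.1 and the value of the cumulant of a fair sign. Increasing transformations do not change the $S_i$, which gives (4). Property (5) holds for every joint cumulant. ∎

## 5 Conclusion

The joint cumulant of $d$ variables in $[-1,1]$ is bounded in absolute value by the zigzag number $A_{d-1}$. For even $d$, the extreme case is one fair sign repeated $d$ times. For large odd $d$, it is one biased sign repeated $d$ times. For $d=3$, it is the sign pattern of the cross product copula.

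Two questions remain. We have not computed the threshold $d_0$, so for odd $d$ with $5\le d<d_0$ we only know that $\max_t|\tanh^{(d-1)}(t)|\le K_d<A_{d-1}$. For general marginals and fixed $d\ge4$, our results bound $\underline\kappa$ and $\overline\kappa$ but do not give their exact values.
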